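# The Limits of Two-Threshold Early Sampling for Age of Information under Short ACK Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained over the two-threshold early sampling policy of Liyanaarachchi and Ulukus. In their model, delays are independent with finite variance, ACK delays never exceed transmission delays, samples that find the channel busy are corrupted, and uncorrupted samples are never preempted. We show that, under every sampling rate constraint, the average age of the best two-threshold policy is at most $15/13$ times the optimum over all causal policies, and that this factor is attained. In particular, the policy can be suboptimal even when sampling is unconstrained. For unconstrained sampling, we also show that it has the best possible worst-case ratio to the optimum with instantaneous ACKs, and that this ratio lies between $1.177$ and $1.179$.

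## 1 Introduction

The age of information (AoI) $\Delta_t$ is the time since the generation of the newest sample held by a receiver [1]. With instantaneous acknowledgements (ACKs), a transmitter that generates samples at will minimizes the average AoI by a threshold rule [2, 3]. The works in [4, 5] add a random ACK delay, but require the transmitter to wait for each ACK. This requirement is removed in [6], which gives upper and lower bounds for a system with queues in both directions. Request-driven systems with geometric delays are solved in [7, 8], and a 4-approximation for an erasure channel with delayed feedback is given in [9]. Preemption of useful samples, which we do not allow, is studied in [10].

The work closest to ours is that of Liyanaarachchi and Ulukus [11]. There, the transmitter may sample *early*, before the pending ACK arrives, at the risk of corrupting the new sample. They propose a policy with two thresholds, one for the early sample and one for the sample taken after an ACK. For ACK delays that never exceed transmission delays, they argue that a second early sample is useless and that their policy becomes optimal as the allowed sampling rate $f_{max}$ grows. They give no bound on its distance from the optimum at finite $f_{max}$, and we know of no later one. We answer three questions in the same model.

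- **Can a second early sample help?** Yes. As with a retransmission timeout, an overdue ACK carries information: it can prove that the first early sample was corrupted. If the transmission delay is bounded, the transmitter can also deduce that this corrupted sample has entered service. The rule of [11] then permits a preemption before the ACK arrives. This gives a counterexample to [11, Lemma 1] and to the asymptotic optimality derived from it. For unbounded transmission delays, such as the shifted exponentials simulated in [11], optimality at $f_{max}=\infty$ does hold.

- **How large can the improvement be?** The largest possible factor is exactly $15/13$. The bound covers every $f_{max}$ and all randomized, history-dependent policies. It therefore accounts for second early samples and for the possible duality gap noted in [11].

- **Can early sampling make up for the ACK delay?** Only in part. For $f_{max}=\infty$, waiting for ACKs loses a factor of up to $4/3$ against instantaneous ACKs. The best two-threshold policy loses at most $1.179$, and for some delay distributions every policy loses more than $1.177$.

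To prove the $15/13$ bound, we construct two kinds of two-threshold policies from an arbitrary policy. One imitates its first early sample, and the other imitates its preemption. We then show that they cannot all perform poorly. We use the linearization of [12], as [11] does. For the third question we average over thresholds and use a distribution that equalizes them, a device familiar from randomized online algorithms [13].

## 2 Problem Formulation

A sample is *good* if it is taken when the channel is idle or is accompanied by a preemption. A preemption cancels the transmission in progress and empties the queue. A good sample enters service at once. Every other sample is *corrupted*. It joins the queue and is served in turn, but it does not reduce the age and is not acknowledged. Service times are i.i.d. copies of $Y$, and ACK delays are i.i.d. copies of $X\ge0$, independent of the service times.

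Throughout, we assume that $X\le Y$ almost surely (a.s.), that $X$ is not identically zero, and that $\mathbb E[Y^2]<\infty$. Independence gives $\sup X\le\inf Y$, where the bounds are essential. We choose the time unit so that $\sup X=1$, and hence $Y\ge1$. We write $m=\mathbb E[Y]$ and $U=Y+X$, and use $\vee$ and $\wedge$ for maximum and minimum.

Let $0=S_0<S_1<\cdots$ be the times of the good samples. Sample $i$ is delivered at $D_i=S_i+Y_i$. Its ACK, which reports $D_i$, arrives at $A_i=S_i+U_i$. Deliveries and ACK arrivals at a given instant precede the decision at that instant.

A policy acts on the ACKs received so far and on private randomness. It is *admissible* if it takes finitely many samples in bounded intervals, produces infinitely many good samples, and a.s. never cancels a good sample. This includes every preemption allowed in [11]. Let $N_n$ be the number of samples in $[0,S_n)$. The problem is
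$$
AoI_{opt}=\inf_{\text{admissible}}\ \limsup_{n\to\infty}\frac{\mathbb E\left[\int_0^{D_n}\Delta_t\,dt\right]}{\mathbb E[D_n]}\qquad\text{s.t.}\quad\liminf_{n\to\infty}\frac{\mathbb E[S_n]}{\mathbb E[N_n]}\ge\frac1{f_{max}},\tag{1}
$$
where $f_{max}\in(0,\infty]$. The constraint is a ratio of expectations, as in [11, (2)].

Put $L_i=S_{i+1}-S_i$. The area under the age on $[D_i,D_{i+1}]$ is $\frac12((L_i+Y_{i+1})^2-Y_i^2)$, and $Y_{i+1}$ is independent of $L_i$. The objective in (1) therefore equals
$$
m+\limsup_{n\to\infty}\frac{\sum_{i<n}\mathbb E[L_i^2]}{2\sum_{i<n}\mathbb E[L_i]}.\tag{2}
$$
We regard it as infinite if some $\mathbb E[L_i^2]$ is infinite. We write $\phi(L)=\mathbb E[L^2]/(2\mathbb E[L])$ and $h_a(x)=x^2-2ax$.

A *two-threshold policy* has a timer $K\in(0,\infty]$ and a threshold $\beta\ge0$. It samples at $S_i+K$ if ACK $i$ has not yet arrived. If that sample is not taken or turns out to be corrupted, it samples at $S_i+(\beta\vee U_i)$, preempting if necessary. Its intervals are i.i.d. copies of $L'$, where $L'=K$ if $Y\le K<U$ and $L'=\beta\vee U$ otherwise. The best such policy achieves
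$$
AoI_{th}=m+c,\qquad c=\inf\left\{\phi(L'):\ \mathbb E[L']\ge\frac{1+\mathbb P(Y>K)}{f_{max}}\right\}.\tag{3}
$$
This is problem (14) of [11], with the waiting function of [11, Theorem 2]. By (3), every feasible two-threshold policy satisfies
$$
\mathbb E[h_c(L')]\ge0,\quad\text{or equivalently,}\quad\mathbb E[(L'-c)^2]\ge c^2.\tag{4}
$$
We denote by $\pi(K,\kappa)$ the policy with timer $K\vee\kappa$ and threshold $\kappa$. Its interval is
$$
L'=\begin{cases}\kappa\vee(K\wedge U),&Y\le K\vee\kappa,\\ U,&Y>K\vee\kappa.\end{cases}\tag{5}
$$

Lemma 1 describes what an arbitrary policy can do before an ACK arrives.

**Lemma 1.** *Let $b=2\vee\sup Y$, which may be infinite. Under any admissible policy, $L_i\ge Y_i$, and there is a random variable $K_i\in(0,\infty]$, independent of $(X_i,Y_i)$, such that:*

*(a) $L_i\ge K_i\wedge U_i$.*

*(b) If $Y_i>K_i$, then $[S_i,S_{i+1})$ contains at least two samples and $L_i\ge b\wedge U_i$.*

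*If the policy takes at most one sample in every interval $(S_i,A_i)$, the same holds with $b=\infty$.*

**Proof:** A sample taken in $(S_i,D_i)$ would either be corrupted or cancel sample $i$. Hence $L_i\ge Y_i$.

Condition on the private randomness, on $(X_j,Y_j)_{j<i}$, and on the sequence of service times used for corrupted samples. These determine $S_i$ and are independent of $(X_i,Y_i)$. Since $D_{i+1}\ge D_i+1\ge A_i$, no later ACK arrives before $A_i$. Thus, until $A_i$, the transmitter follows a deterministic schedule. Let $S_i+K$ be the time of its first sample after $S_i$, and let $S_i+R$ be the time of its first preemption after $S_i$. Here $K\le R\le\infty$.

No sample is taken between $S_i$ and $S_i+(K\wedge U_i)$, so (a) holds for $K_i=K$. Also $R\ge\sup Y$, since otherwise sample $i$ is cancelled with positive probability.

If $Y_i>K$, the sample at $S_i+K$ is corrupted. Unless preempted, it occupies the channel from $D_i$ until at least $D_i+1\ge A_i$. Hence $L_i\ge R\wedge U_i$. If it is the only sample in $(S_i,A_i)$, then $L_i\ge U_i$, which proves the last claim. For general policies there are three cases.

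- **Case 1:** $\mathbb P(Y\le K)=1$. Take $K_i=K$. Then (b) is vacuous.
- **Case 2:** $\mathbb P(Y\le K)=0$. Take $K_i=R$. Then (a) holds by the preceding paragraph, and (b) is vacuous.
- **Case 3:** $0<\mathbb P(Y\le K)<1$. Take $K_i=K$, and note that $1\le K<R$. Suppose that $R<2$. The event $\{Y_i\le K,\ X_i>R-1\}$ then has positive probability. On this event $U_i>R$, and the sample at $S_i+K$ is good. It needs service until at least $S_i+2$, so it is cancelled at $S_i+R$. This contradicts admissibility. Hence $R\ge b$, and (b) follows. ∎

When Lemma 1 holds with $b=\infty$, it gives $L_i\ge\lambda_{K_i}(X_i,Y_i)$, where
$$
\lambda_K(x,y)=\begin{cases}K\wedge(y+x),&y\le K,\\ y+x,&y>K.\end{cases}
$$
Two-threshold policies also satisfy $L'\ge\lambda_K(X,Y)$. For all these policies, conditioning on $K_i$ in (2) shows that
$$
\inf_K\mathbb E\left[\left((\lambda_K(X,Y)-a)^+\right)^2\right]\ge a^2\quad\Longrightarrow\quad\text{average AoI}\ge m+a.\tag{6}
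$$
Note that $\lambda_K$ is non-decreasing in $y$. We next show that a policy can do better when $b$ is finite.

**Theorem 1.** *Let $X=1$, $\mathbb P(Y=1)=3/4$, $\mathbb P(Y=2)=1/4$, and $1\le f_{max}\le\infty$. Then*
$$
AoI_{opt}=\frac{39}{20},\qquad AoI_{th}=\frac94=\frac{15}{13}\,AoI_{opt}.
$$
*Moreover, every admissible policy that takes at most one sample in each $(S_i,A_i)$ has average AoI at least $9/4$.*

**Proof:** Here $m=5/4$. If $K<1$ or $K\ge2$, then $\lambda_K\ge2$ a.s. If $1\le K<2$, then $\lambda_K=3$ with probability $1/4$. Thus (6) applies with $a=1$ and gives the lower bound $9/4$. The feasible policy with $K=2$ and $\beta=0$ has $L'=2$ and attains it.

Now sample at every integer time, and preempt at $S_i+2$ exactly when ACK $i$ has not arrived by then.

If $Y_i=1$, the sample at $S_i+1$ is good, and the ACK at $S_i+2$ confirms this. If no ACK has arrived at $S_i+2$, the transmitter knows that $Y_i=2$. It then knows that sample $i$ has been delivered and that the corrupted sample from $S_i+1$ is in service. The preemption is therefore allowed by the rule of [11]. In both cases the transmitter identifies $S_{i+1}$ in time to continue.

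This policy has sampling rate $1$ and $L_i=Y_i$. Its average AoI is $m+\phi(Y)=\frac54+\frac7{10}=\frac{39}{20}$. No policy does better, since $L_i\ge Y_i\ge1$ gives $\mathbb E[h_{7/10}(L_i)]\ge\mathbb E[h_{7/10}(Y)]=0$. ∎

Stretching both delays gives the same ratio for any prescribed $f_{max}$. The example also does not depend on ties. Add to $Y$ an independent variable uniform on $[0,\epsilon]$, with $\epsilon<1/4$, and use the period $1+2\epsilon$. The same policy works, and the lower bound $9/4$ persists because $\lambda_K$ is monotone. The ratio approaches $15/13$ as $\epsilon\to0$.

We now show that this example is the worst one. Define
$$
T=1\vee\frac1{f_{max}},\qquad d=1\vee\frac T2,\qquad g_a(l)=\min_{x\ge l\vee T}h_a(x).
$$
The function $g_a$ is non-decreasing. Since $h_a(x)=h_d(x)-2(a-d)x$, we have
$$
g_a(l)\le g_d(l)-2(a-d)l\qquad\text{for }a\ge d.\tag{7}
$$
Given a timer $K$ and an interval $L$, set $W=\mathbf 1_{\{Y>K\vee T\}}$ and
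$$
(\hat L,\tilde L)=\begin{cases}\big(L,\ L\vee(Y+1)\big),&W=0,\\ \big(L\vee U,\ L\vee2\big),&W=1,\end{cases}\qquad\xi=W\,(Y+T-2d)\,(2T-\hat L)^+.\tag{8}
$$
We use $\hat L$ to bound the interval when only the first early sample is kept, and $\tilde L$ when only the sample at offset $b$ is kept. A policy may vary its timer and meet the rate constraint only on average. The term $\xi\ge0$ bounds the cost of making each timer feasible on its own.

**Lemma 2.** *Fix $K\in(0,\infty]$ and $a\ge d$. Let $L\ge Y\vee(K\wedge U)$ have a finite second moment. Then some feasible two-threshold policy satisfies*
$$
\mathbb E[h_a(L')]\le\mathbb E[g_a(\hat L)+\xi].\tag{9}
$$
*If $a\le T$, the same policy also satisfies*
$$
\mathbb E[L']\le\mathbb E[\hat L\vee T]+T/4.\tag{10}
$$

**Proof:** Let $\kappa_0=T\vee a$. For the policy $\pi(K,\kappa)$, consider the slack
$$
\mathbb E[L']-T\big(1+\mathbb P(Y>K\vee\kappa)\big).
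$$
It is right-continuous in $\kappa$ and non-negative for $\kappa\ge2T$. Choose the smallest $\kappa\ge\kappa_0$ at which it is non-negative. The resulting policy is feasible.

If $\kappa=\kappa_0$, then (5) gives $\kappa_0\le L'\le\kappa_0\vee\hat L$, and both claims follow.

Suppose that $\kappa>\kappa_0$, and put $W'=\mathbf 1_{\{Y>K,\,Y\ge\kappa\}}\le W$. The slack is negative just below $\kappa$, and the left limit of (5) in $\kappa$ is at least $L'$. Therefore,
$$
\mathbb E[H]\ge0,\qquad\text{where }H=T(1+W')-L'.\tag{11}
$$
Let $\eta=\kappa+\kappa_0-2a\ge0$. When $a\le T$, also let $\theta=(\kappa-T)/T\in(0,1]$. By (11), it suffices to prove the pointwise bounds
$$
h_a(L')+\eta H\le g_a(\hat L)+\xi,\qquad L'+\theta H\le(\hat L\vee T)+T\theta(1-\theta),
$$
the second only when $a\le T$.

- **Case 1:** $W'=0$ and $L'>\kappa$. Then $L'=K\wedge U\le\hat L$ and $H<0$, so both bounds hold.
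- **Case 2:** $W'=0$ and $L'=\kappa$. Then $h_a(L')+\eta H\le h_a(\kappa)-\eta(\kappa-\kappa_0)=h_a(\kappa_0)\le g_a(\hat L)$. Also $L'+\theta H=T+T\theta(1-\theta)$.
- **Case 3:** $W'=1$. Then $\kappa\le L'\le U\le\hat L$. The function $h_a(x)+\eta(2T-x)$ increases for $x\ge\kappa$, so we may replace $L'$ by $\hat L$. Since $\kappa\le Y$, $a\ge d$ and $T\ge d$, we have $\eta\le Y+T-2d$. This proves the first bound. For the second, $L'+\theta H\le\hat L+\theta(2T-\kappa)=\hat L+T\theta(1-\theta)$. ∎

The next lemma combines the two comparisons in (8). Set $\nu=40(T-1)$ if $T\le2$, and $\nu=25T$ if $T>2$.

**Lemma 3.** *Let $1\le Y\le L$, $Y\le U\le Y+1$ and $W\in\{0,1\}$ be numbers. Suppose that $Y>T$ and $L\ge2\wedge U$ whenever $W=1$. Then, with the notation of (8),*
$$
60L^2-104dL+40Y-25+\nu\big(T(1+W)-L\big)\ \ge\ 29\big(g_d(\hat L)+\xi\big)+23\,g_d(\tilde L).\tag{12}
$$

The proof is an elementary case check, given in Appendix A. For $T=1$, the constants make (12) an equality at both outcomes of the periodic policy in Theorem 1.

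**Theorem 2.** *If $X\le Y$ a.s. and $\mathbb E[Y^2]<\infty$, then for every $f_{max}\in(0,\infty]$,*
$$
AoI_{th}\le\frac{15}{13}\,AoI_{opt}.
$$
*For each $f_{max}$, equality holds for some pair of delay distributions.*

**Proof:** Equality follows from Theorem 1 after rescaling time.

Take a feasible admissible policy with finite average AoI. Let $I$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. Put $(K,L,X,Y)=(K_I,L_I,X_I,Y_I)$ and $\ell=\mathbb E[L]\ge m\ge1$. By Lemma 1, $K$ is independent of $(X,Y)$, Lemma 2 applies conditionally on $K$, and Lemma 3 applies a.s.

If $T>1$, the rate constraint and Lemma 1(b) give $\ell\ge T(1+\mathbb E[W])-o(1)$ as $n\to\infty$. If $T=1$, then $\nu=0$. In both cases,
$$
\nu\,\mathbb E[T(1+W)-L]\le o(1),\qquad T\le\ell+o(1).\tag{13}
$$
By (2) and (3), it suffices to prove
$$
15\phi(L)+2m\ge13c-o(1).\tag{14}
$$
If $c<1$ and $T\ge3/2$, then $\phi(L)\ge\ell/2\ge3/4-o(1)$, and (14) is immediate. In the remaining cases we show that
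$$
\mathbb E\left[29\big(g_d(\hat L)+\xi\big)+23\,g_d(\tilde L)\right]\ge104(c-d)\ell-o(1).\tag{15}
$$

- **Case 1:** $c\ge1$. Every feasible two-threshold policy has $\mathbb E[L']\ge T$, so $c\ge T/2$ and hence $c\ge d$. Apply (4) and (9) with $a=c$ for each value of $K$, and average. This gives $\mathbb E[g_c(\hat L)+\xi]\ge0$.

  Next, $\pi(b,T\vee c)$ corrupts no sample and has $L'=T\vee c\vee(b\wedge U)$, so it is feasible. Lemma 1(b) and (8) give $b\wedge U\le\tilde L$. Hence (4) gives $\mathbb E[g_c(\tilde L)]\ge0$. Since $\hat L,\tilde L\ge L$ and $2(29+23)=104$, (7) yields (15).

- **Case 2:** $c<1$ and $T<3/2$. Here $d=1$. If $\hat L>L$, then $W=1$ and $U>L$, which forces $L\ge2$ and $\hat L\le L+1$. Thus $\hat L\vee T\le\frac32L$ always. Apply Lemma 2 with $a=1$ for each value of $K$. Using (4) and $h_c(x)=h_1(x)+2(1-c)x$, and averaging, we get
$$
\mathbb E[g_1(\hat L)+\xi]\ge-2(1-c)\left(\tfrac32\ell+\tfrac T4\right)\ge-\tfrac72(1-c)\ell-o(1).
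$$
  Also $g_1(\tilde L)\ge0$, because $\tilde L\ge2$. Since $29\cdot\frac72<104$, (15) follows.

Taking expectations in (12) and using (13) and (15), we obtain
$$
60\,\mathbb E[L^2]+40m-25\ge104c\ell-o(1).
$$
Finally, $40m-25\le16m^2\le16m\ell$. Dividing by $8\ell$ gives (14). ∎

Theorem 2 compares policies that face the same ACK delay. We now compare them with a transmitter that receives instantaneous ACKs, for $f_{max}=\infty$. By [2, 3], the optimum for that transmitter is $AoI_0=m+c_0$, where
$$
c_0=\min_{L\ge Y}\phi(L)=\phi(L^\circ),\qquad L^\circ=Y\vee c_0,\qquad\mathbb E\left[\left((Y-c_0)^+\right)^2\right]=c_0^2.\tag{16}
$$
A policy that waits for ACKs can use the interval $L^\circ+1$. Since $2\phi(L)=\mathbb E[L]+\mathrm{Var}(L)/\mathbb E[L]$, we have $\phi(L^\circ+1)\le c_0+\frac12$. As $AoI_0\ge\frac32$, waiting loses at most a factor of $4/3$, and it loses exactly this factor when $X=Y=1$.

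**Theorem 3.** *Let $f_{max}=\infty$. Over all delay distributions with $X\le Y$ a.s. and $\mathbb E[Y^2]<\infty$,*
$$
1.177<\sup\frac{AoI_{opt}}{AoI_0}=\sup\frac{AoI_{th}}{AoI_0}\le1.179.
$$

**Proof:** *Equality of the suprema.* The policy $\pi(K,c)$ has $c\le L'\le c\vee\lambda_K(X,Y)$. By (4), the hypothesis of (6) holds with $a=c$. For unbounded $Y$, this gives $AoI_{opt}=AoI_{th}$, which is the conclusion of [11].

For general $Y$, consider the delay $Y+\epsilon E$, where $E$ is an independent unit exponential. It is unbounded and $\lambda_K$ is monotone, so its optimal AoI is at least $m+c$. Its optimum with instantaneous ACKs is at most $m+\epsilon+\phi(L^\circ+\epsilon E)$, which tends to $AoI_0$ as $\epsilon\to0$. Hence the two suprema agree.

*Lower bound.* Let $f(k)=e^k/\sqrt{2k+1}$, so that $(2k+1)f'(k)=2kf(k)$. For $a>0$, let $Z_a\in[0,a]$ have distribution function $f(k)/f(a)$, with an atom at zero. Then
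$$
k^2\,\mathbb P(Z_a\le k)+\mathbb E\left[(Z_a+1)^2\mathbf 1_{\{Z_a>k\}}\right]=a^2,\qquad0\le k\le a.\tag{17}
$$
Indeed, the left side has zero derivative in $k$ and equals $a^2$ at $k=a$.

Take $X=1$ and $Y=1+Z_1$. For $K\in[1,2]$, (17) gives $\mathbb E[(\lambda_K-1)^2]=1$. For all other $K$, we have $\lambda_K\ge2$. Thus $AoI_{th}\ge m+1$ by (6).

Put $p=\mathbb P(Z_1=0)=\sqrt3/e\in(0.6371,0.6372)$. Then (17) at $k=0$ gives $\mathbb E[Y^2]=1+p$. Also $m=2-J$, where the substitution $x=\sqrt{2k+1}$ gives
$$
J=\int_0^1\frac{f(k)}{f(1)}\,dk=\frac{\sqrt3}{e^{3/2}}\sum_{j\ge0}\frac{3^{j+1/2}-1}{2^j\,j!\,(2j+1)}\in(0.7671,\,0.7673).\tag{18}
$$
The first ten terms contribute $0.76720\ldots$ and the rest contribute less than $10^{-5}$. It follows that $2m-0.354m^2>1.9274>1.177(1+p)$. Therefore,
$$
\frac{AoI_{th}}{AoI_0}\ge\frac{m+1}{m+(1+p)/(2m)}>1.177.
$$

*Upper bound.* Applying (4) to $\pi(\infty,c)$ gives $c^2\le\mathbb E[((U-c)^+)^2]\le\mathbb E[(L^\circ+1-c)^2]$. Hence
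$$
\tfrac12\le c\le\phi(L^\circ+1)\le c_0+\tfrac12.\tag{19}
$$

- **Case 1:** $c_0\le1$. Then $c_0=\phi(Y)$ and $c\le3/2$. Put $Z=Y-c$. Applying (4) to $\pi(c+k,c+k)$ gives
$$
k^2\,\mathbb P(Z\le k)+\mathbb E\left[(Z+1)^2\mathbf 1_{\{Z>k\}}\right]\ge c^2,\qquad0\le k\le c.\tag{20}
$$
  Appendix B shows that these inequalities imply
$$
\mathbb E[Y^2]\ge cm+0.4c^2.\tag{21}
$$
  With $r=c/m$, we obtain $AoI_{th}/AoI_0\le2(1+r)/(2+r+0.4r^2)$. This is less than $1.179$, because $0.4716r^2-0.821r+0.358$ has negative discriminant.

- **Case 2:** $c_0>1$. Put $\delta=0.179(m+c_0)$. We must show that $c\le c_0+\delta$, and by (19) we may assume that $\delta<1/2$. Let $V=(Y-c_0)^+$, so that $\mathbb E[V]\le m-1\le5.6\delta-2$. For $\pi(c_0+\delta,c_0+\delta)$,
$$
(L'-c_0-\delta)^2\le(V+1-\delta)^2\mathbf 1_{\{V>\delta\}}\le V^2+\frac{1-\delta^2}{\delta}V.
$$
  By (16), the expectation is at most $(c_0+\delta)^2$ provided that $(1-\delta^2)(5.6\delta-2)\le\delta^2(2+\delta)$. This condition reads $6.6\delta^3-5.6\delta+2\ge0$. The cubic decreases on $[0,1/2]$ and equals $0.025$ at $1/2$. Hence $c\le\phi(L')\le c_0+\delta$. ∎

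## 3 Numerical Results

We illustrate the results with $X=1$ and $f_{max}=\infty$. All values are evaluated from closed forms.

In the first example, $Y=2$ with probability $q$ and $Y=1$ otherwise. The best policy that waits for ACKs achieves $1+q+\frac{4+5q}{4+2q}$. The argument of Theorem 1, with the timers $K=1$ and $K=2$, gives
$$
AoI_{th}=1+q+\min\left\{\frac{1+8q}{2+4q},\,1\right\},\qquad AoI_{opt}=AoI_0=1+q+\frac{1+3q}{2+2q}.
$$

| $q$ | wait for ACK | $AoI_{th}$ | $AoI_{opt}$ | $AoI_{th}/AoI_{opt}$ |
|---|---|---|---|---|
| 0 | 2.000 | 1.500 | 1.500 | 1.000 |
| 0.10 | 2.171 | 1.850 | 1.691 | 1.094 |
| 0.25 | 2.417 | 2.250 | 1.950 | 1.154 |
| 0.50 | 2.800 | 2.500 | 2.333 | 1.071 |
| 0.75 | 3.159 | 2.750 | 2.679 | 1.027 |

A single timer can match only one of the two service times, and the ratio peaks at $q=1/4$, where the two choices tie. At that point the two-threshold policy recovers only $5/14$ of the available gain over waiting. A second early sample removes the effect of the ACK delay completely.

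In the second example, $Y=1+Z_1$ as in Theorem 3. Waiting for ACKs gives about $2.38$, while $AoI_{th}\approx2.233$ and $AoI_0\approx1.897$. The periodic policy of Theorem 1 is admissible here and achieves about $1.999$. Adding an arbitrarily small exponential term to $Y$ makes its preemptions inadmissible, and then no policy goes below $2.232$.

## 4 Conclusion

We have shown that, when ACK delays never exceed transmission delays, the two-threshold policy of [11] can be improved by a factor of $15/13$ and no more, at every sampling rate. The extremal example uses the information carried by a missing ACK. Without a rate constraint, the two-threshold policy nevertheless has the best possible worst-case guarantee against instantaneous ACKs. We have located this guarantee between $1.177$ and $1.179$, but have not found its exact value or its counterpart for finite $f_{max}$. Longer ACK delays require a different argument, since Lemma 1 uses $X\le Y$.

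## Appendix A: Proof of Lemma 3

Let $F$ be the left side of (12) minus the right side. Write $g=g_d$. Since $T\ge d$, we have $g(l)=h_d(l\vee T)$.

When $T\le2$, put $\tau=T-1\in[0,1]$, $u=L-1$ and $z=Y-1\in[0,u]$. Then $d=1$, $\nu=40\tau$, and
$$
60L^2-104L+40Y-25=60u^2+16u+40z-29.
$$

**Case 1: $W=0$ and $T\le2$.** Here $g(\hat L)=(u\vee\tau)^2-1$ and $g(\tilde L)=(u^2-1)\vee(z^2+2z)\le u^2+2z$. Hence
$$
F\ge37u^2+10u+40\tau(\tau-u)-29(u\vee\tau)^2.
$$
Since $10u\ge10\tau u$, this is at least $8u^2-30\tau u+40\tau^2$ when $u\ge\tau$, and at least $37u^2-30\tau u+11\tau^2$ when $u\le\tau$. Both forms are positive definite.

**Case 2: $W=0$ and $T>2$.** Here $g(l)=l(l-T)^+$ and
$$
F=60L^2-77TL+25T^2+40Y-25-29g(L)-23g\big(L\vee(Y+1)\big).
$$
This is concave in $Y$, so it suffices to check $Y=1$ and $Y=L$.

If $Y=1$, or if $Y=L\le T-1$, then $g(\tilde L)=g(L)$. Thus $F\ge60L^2-77TL+25T^2$ for $L\le T$, and $F\ge8L^2-25TL+25T^2$ for $L\ge T$. Both forms are positive definite.

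If $Y=L\ge T-1$, then
$$
F=\begin{cases}37L^2-(54T+6)L+25T^2+23T-48,&L\le T,\\ 8L^2-(25T+6)L+25T^2+23T-48,&L\ge T.\end{cases}
$$
The discriminants in $L$ are $4(1785-689T-196T^2)$ and $1572-436T-175T^2$. Both are non-positive for $T\ge2$.

**Case 3: $W=1$ and $L<2$.** Then $T<Y\le U\le L$, so $T<2$, $\hat L=L$ and $g(\tilde L)=g(2)=0$. Put $s=2T-L=1+2\tau-u$. Since $\tau<u<1$, we have $0<s\le1+u$. Therefore,
$$
F=31u^2+16u+40z+11\tau s-29zs\ge31u^2+40z-29z(1+u)\ge0.
$$

**Case 4: $W=1$ and $L\ge2$.** Here $\tilde L=L$. The function $g(l)+(Y+T-2d)(2T-l)^+$ is non-decreasing for $l\ge Y$, since its derivative is at least $2l-Y-T$. As $\hat L\le L\vee(Y+1)$,
$$
g(\hat L)+\xi\le g(L)+(2Y+1-2d)+(Y+T-2d)(2T-1-Y)^+.
$$
The last term is non-increasing in $Y\ge T$, so it is at most $2(T-d)(T-1)$. Using $Y\le L$, we get
$$
F\ge8L^2-18L-54+58d+\nu(2T-L)-58(T-d)(T-1).
$$
For $T\le2$, put $y=L-2\ge0$. The bound becomes
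$$
8y^2+14y-40\tau y+22\tau^2\ge8y^2-26\tau y+22\tau^2\ge0.
$$
For $T>2$, it becomes $8L^2-(25T+18)L+21T^2+58T-54$, whose discriminant $2052-956T-47T^2$ is negative. ∎

## Appendix B: Proof of (21)

We have $1/2\le c\le3/2$ and $Z=Y-c\ge1-c$. Define
$$
Q(z)=(z+1)(z+c-1)=(z+1)^2-(2-c)(z+1),
$$
so that $\mathbb E[Q(Z)]=\mathbb E[Y^2]-cm+c-1$. We first average (20) over $k$ to compare $Z$ with $Z_c$.

Let $k_0=(1-c)^+$, and let $M$ solve
$$
(2z+1)M'(z)+2(z+1)M(z)=2z+c\quad\text{on }[k_0,c],\qquad M(k_0)=(c-1)^+.
$$
The function $B(z)=\frac{2z+c}{2z+2}$ is increasing, $M(k_0)\le B(k_0)$, and $M'=\frac{2z+2}{2z+1}(B-M)$. Hence $M\le B$ and $M'\ge0$ throughout. Let $\mu$ be the non-negative measure with $\mu([k_0,k])=M(k)$, and put
$$
\psi(z)=\int\big((z+1)^2-k^2\big)\mathbf 1_{\{z>k\}}\,\mu(dk).
$$
We compare $\psi$ with $Q$ on three ranges.

- On $[1-c,k_0]$, we have $\psi=0\le Q$.
- On $(k_0,c]$, we have $\psi=Q$, since their derivatives and their right limits at $k_0$ agree.
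- For $z>c$, we have $\psi'(z)=2(z+1)M(c)\le2z+c=Q'(z)$, so $\psi\le Q$.

Integrating (20) and (17) against $\mu$ gives $\mathbb E[\psi(Z)]\ge\mathbb E[\psi(Z_c)]$. Since $Q\le0$ on $(0,k_0]$,
$$
\mathbb E[Q(Z)]\ge\mathbb E\left[Q(Z_c)\mathbf 1_{\{Z_c>0\}}\right]=c^2-(2-c)\big(c+1-v(c)\big),\qquad v(c)=\frac{1+\int_0^cf(k)\,dk}{f(c)}.
$$
The equality uses (17) at $k=0$ and $\mathbb E[(Z_c+1)\mathbf 1_{\{Z_c>0\}}]=c+1-v(c)$. Thus
$$
\mathbb E[Y^2]-cm\ge c^2-1+(2-c)\big(v(c)-c\big).
$$
With $t=c-1\in[-\frac12,\frac12]$, (21) follows once we show that
$$
v(1+t)\ge1.4+0.2t-\frac{1.4t^2}{1-t}.\tag{22}
$$

By (18), $v(1)=p+J>1.404$. Also $v'(c)=1-\frac{2c}{2c+1}v(c)$. Consequently, for any polynomial $w$, the derivative of $f(1+t)\big(v(1+t)-w(t)\big)$ has the sign of
$$
G(t)=(3+2t)\big(1-w'(t)\big)-(2+2t)w(t).
$$

On $[0,\frac12]$, take $w=1.404+0.064t-0.18t^2$. Then $G=0.016t+0.952t^2+0.36t^3\ge0$, so $v(1+t)\ge w(t)$. Moreover, $w$ exceeds the right side of (22) by at least $0.004-0.136t+1.22t^2$. This is positive because its discriminant is negative.

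On $[-\frac12,0]$, take $w=1.4+0.2t-0.9t^2$. Then $G=-0.4+t(3.8+5t)+1.8t^3<0$. Integrating backward from $t=0$ gives $v(1+t)\ge w(t)$. Since $1.4/(1-t)>0.9$ on this interval, (22) follows. ∎
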